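# Analysis of Deep Image Prior with Moving and Nearly Singular Kernels for Image Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep image prior (DIP) reconstructs an image by fitting an untrained network to its measurements. Liang, Bell, Qu, Wang and Ravishankar described the outcome when the neural tangent kernel stays constant, and treated nearly singular kernels informally. We let the kernel change arbitrarily within a factor $1\pm\epsilon$ of a reference kernel, for any $\epsilon<1$. The possible reconstructions then fill an ellipsoid. One explicit function bounds its radius from both sides, for every forward operator, reference kernel and measurement vector. Kernel motion multiplies the worst-case error by at most $(1-\epsilon^2)^{-d/2}$, where $d$ counts the distinct nonzero eigenvalues of the linearized problem. This constant is optimal and does not depend on conditioning. We use it to show that exact recovery is stable for nearly singular kernels. For inpainting and single-coil MRI, we compute the limiting set of reconstructions exactly. We also find the sharp time scale of overfitting without noise.

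## I. Introduction

Many imaging tasks, including inpainting and magnetic resonance imaging (MRI), ask for an image given fewer measurements than pixels. Deep image prior [2] supplies the missing information without training data, by fitting a network's output to the measurements. Many images fit equally well, so the result depends on which one the optimizer selects.

Liang et al. [1, Theorem 1] studied this selection using the neural tangent kernel (NTK) [3]. Assuming a constant kernel, noiseless data and a forward operator of full row rank, they described the final error and gave conditions for exact recovery with a singular kernel. The recent survey [4] presents their criterion as part of the current theory. Two issues remain. The kernel of a finite network moves during training, and practical kernels are nearly singular rather than singular. For the latter case, [1] argues heuristically that the error first falls and then climbs to a substantial level.

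Several works treat finite networks by keeping them close to their linearization. Heckel and Soltanolkotabi [5] analyze a two-layer generator with Gaussian measurements. Jahn and Jin [6] obtain optimal early stopping rates over a finite horizon, when the kernel and the normal operator share an eigenbasis. Buskulic, Fadili and Quéau [7] cover general networks and all times, under a condition involving the smallest nonzero singular value of the forward operator.

A moving kernel also acts as a variable preconditioner. Shah et al. [8] bound the resulting motion outside the data span under decay assumptions, and variable metric theory [9] assumes summable increases of the metric. Work on relative gradient errors, such as [10], gives convergence rates but does not locate the limit. Closest to our estimates is the result of Gupta, Balakrishnan and Ramdas [11] that unperturbed gradient paths of quadratics have length bounds independent of conditioning. We borrow their use of widely separated eigenvalues. In our setting the perturbations feed back into the path, and their effects compound.

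### A. Contributions

- We remove the constant kernel, full rank and noiseless assumptions from [1, Theorem 1] and describe the whole set of possible reconstructions. Our criterion for exact recovery is necessary and sufficient, and it corrects the conditions stated in [1].
- We give upper and lower bounds on the size of this set for each individual problem, and the optimal bound that ignores conditioning.
- We extend the theory to nearly singular kernels. We give conditions that exclude the late rise in error predicted in [1], and we determine how early it can occur otherwise.

### B. Organization

Section II sets up the model and states the results. Section III discusses their scope, and Section IV concludes. All proofs are in the appendices.

## II. Deep Image Prior Reconstruction with a Moving Kernel

### A. Reconstruction Problem and Training Dynamics

Let $A\in\mathbb R^{p\times q}$ be a forward operator and $y\in\mathbb R^p$ the measurements. We write $N(\cdot)$ and $R(\cdot)$ for null space and range, $P_S$ for the orthogonal projector onto $S$, and $\|\cdot\|$ for the Euclidean or spectral norm.

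DIP runs gradient descent with step $\eta>0$ on $\frac12\|Af(\theta)-y\|^2$. As in [1], the outputs $z_t=f(\theta_t)$ start at $z_0=0$. For a $C^1$ network, let $J_t$ be the Jacobian at $\theta_t$, and let $\bar J_t$ be the average Jacobian on the segment $[\theta_t,\theta_{t+1}]$. With $W_t=\bar J_tJ_t^T$, we have exactly

$$z_{t+1}=z_t+\eta W_tA^T(y-Az_t).\tag{1}$$

Fix a reference kernel $W\succeq0$ and $0\le\epsilon<1$. We call a sequence $(W_t)$ *admissible* if

$$W_t=W^{1/2}(I+E_t)W^{1/2},\qquad \|E_t\|\le\epsilon\quad\text{for all }t.\tag{2}$$

The sequence may depend on the data, and it need not be symmetric or convergent. Symmetric kernels with $aW'\preceq W_t\preceq bW'$ and $0<a\le b$ are admissible for $W=\frac{a+b}2W'$ and $\epsilon=\frac{b-a}{b+a}$. The model of [1] is the case $\epsilon=0$.

### B. Kernel Analysis for Image Reconstruction

Let $B=W^{1/2}A^TAW^{1/2}$, and assume $B\ne0$. Define

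$$c^\star=(AW^{1/2})^\dagger y,\qquad z^\star=W^{1/2}c^\star,\qquad \mathcal N=N(A)\cap R(W),\qquad \tau=\frac{\epsilon}{\sqrt{1-\epsilon^2}}.$$

The vector $z^\star$ is the classical limit for a constant kernel [12]. On $R(W)$ we use the norm $\|v\|_W=(v^TW^\dagger v)^{1/2}$.

Split the distinct nonzero eigenvalues of $\eta B$ into $n$ *bands* of consecutive values, numbered from smallest to largest. Let $P_j$ be the spectral projector of band $j$, and set

$$m_j=\|P_jc^\star\|,\qquad \Psi(s)=s\sum_{j=1}^n(1+s^2)^{(j-1)/2}\,m_j.\tag{3}$$

We use two splittings. For $\Psi_{\rm eig}$, each of the $d$ distinct nonzero eigenvalues forms its own band. For $\Psi_{\rm dy}$, the bands are the $\ell$ nonempty intersections of the spectrum with the intervals $(2^{-i-1},2^{-i}]$. Thus $\ell\le d\le p$. Also $\ell\le2+2\log_2\kappa$, where $\kappa$ is the ratio of the extreme nonzero singular values of $AW^{1/2}$.

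**Theorem 1.** *Let $\eta<2/((1+\epsilon)\|B\|)$.*

*(a) For every admissible sequence, $z_t$ converges to a limit $z^\infty$. The set of these limits is exactly*

$$z^\star+\{v\in\mathcal N:\|v\|_W\le D\}\tag{4}$$

*for some finite $D\ge0$. Symmetric kernels already produce the whole set.*

*(b) Let $y=Ax$ with $x\ne0$. If $\epsilon=0$, then $z^\infty=x$ if and only if $x\in R(WA^T)$. If $\epsilon>0$, then every limit equals $x$ if and only if $x\in R(W)$ and $\mathcal N=\{0\}$.*

*For the remaining parts, assume $\eta\|B\|\le1$.*

*(c) If $\mathcal N\ne\{0\}$, then*

$$\Psi_{\rm dy}(\epsilon/7)\le D\le\Psi_{\rm dy}(\sqrt2\,\tau).\tag{5}$$

*(d) If $\mathcal N\ne\{0\}$, then, with one band per eigenvalue,*

$$\tau m_1\le D\le\Psi_{\rm eig}(\tau)=\sum_{j=1}^d\frac{\epsilon\,m_j}{(1-\epsilon^2)^{j/2}}.\tag{6}$$

*For any given $\epsilon,d,m_1,\dots,m_d$, the right side is the supremum of $D$ over all problems with these values.*

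*(e) If $y=Ax$ and $x\in R(W)$, then $z^\infty-x\in\mathcal N$ and*

$$\|z^\infty-x\|_W\le\Gamma\|x\|_W,\qquad \Gamma:=\min\{(1-\epsilon^2)^{-d/2},\,(1+2\tau^2)^{\ell/2}\}.\tag{7}$$

*No constant depending only on $\epsilon$ and $d$ can improve on $(1-\epsilon^2)^{-d/2}$.*

Appendix A contains the proof. Part (c) shows that the effect of kernel motion is governed by the occupied spectral scales, regardless of the gaps between them. For example, if $\epsilon\le1/(2\sqrt\ell)$, it gives

$$\frac\epsilon7\sum_{j=1}^\ell m_j\le D\le3\epsilon\sum_{j=1}^\ell m_j.$$

In this range, the sensitivity of each individual reconstruction is known up to an absolute constant.

Part (b) differs from [1, Theorem 1] even when $\epsilon=0$. Take $A=(1,0)$ and $W=\begin{pmatrix}1&1\\1&2\end{pmatrix}$, so that $z^\star=x_1(1,1)^T$. The image $(1,1)^T$ is recovered although it has a component in $N(A)$, contrary to the first statement there. Now pad $A$ and $W$ with zeros in a third coordinate. Then $x=(1,0,0)^T$ lies in $R(W)$ and satisfies $P_{\mathcal N}x=0$, but $z^\star=(1,1,0)^T$. This contradicts the second and third statements. Those two statements do hold when $\mathcal N=\{0\}$.

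### C. Extending the Analysis to Nearly Singular Kernels

In this subsection and the next, $\|A\|=1$ and $K\succeq0$ is a nonzero singular kernel. We assume the incoherence condition $N(A)\cap R(K)=\{0\}$, which means

$$\sigma:=\min\{\|Av\|:v\in R(K),\ \|v\|=1\}>0.$$

When a nonsingular $W$ approaches $K$ and $\operatorname{rank}K<\operatorname{rank}A$, the condition number $\kappa$ diverges. The factor $\Gamma$ stays bounded, and this gives the next result.

**Theorem 2.** *Let $\delta>0$, let $(W_t)$ be admissible for $W$, and let $\eta\|B\|\le1$.*

*(a) If $K\preceq W\preceq K+\delta^2I$, $x\in R(K)$ and $y=Ax$, then*

$$\|z^\infty-x\|\le\frac{\Gamma\delta}{\sigma}\|x\|_K,\qquad \Gamma\le(1-\epsilon^2)^{-p/2}.\tag{8}$$

*(b) Suppose $AA^T=I$, $p<q$ and $W=K+\delta^2I$. For arbitrary $y$, put*

$$\bar z=K^{1/2}(AK^{1/2})^\dagger y,\qquad r=y-A\bar z,\qquad \hat z=\bar z+A^Tr.$$

*Then*

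$$\|z^\infty-\hat z\|\le\frac{\tau\|r\|+\Gamma\delta\|\bar z\|_K}{\sigma},\qquad \Gamma\le(1-\epsilon^2)^{-(1+\operatorname{rank}K)/2}.\tag{9}$$

*As $\delta\to0$, the set of all limits converges in Hausdorff distance to the ellipsoid*

$$\hat z+\{v\in N(A):\|P_{N(K)}v\|\le\tau\|r\|\},\tag{10}$$

*whose longest semi-axis is exactly $\tau\|r\|/\sigma$.*

Appendix B contains the proof. Part (a) shows that exact recovery degrades at most linearly in $\delta$, for every $\epsilon<1$ and with no early stopping.

The condition $AA^T=I$ holds for inpainting, and for single-coil MRI written in real and imaginary parts. The vector $\bar z$ is the singular kernel reconstruction of [1], and $\hat z$ is the result of applying their post-processing data correction to it. As $\delta\to0$, a constant kernel therefore performs this correction by itself. A moving kernel adds exactly the errors in (10).

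### D. Understanding Overfitting without Noise

Theorem 2(a) assumes that the kernel remains comparable to one that dominates $K$. We now assume only that its factor is close to a factor of $K$. The rank and range may change at every step.

**Theorem 3.** *Let $K=JJ^T$, and let $\mu$ be the smallest nonzero singular value of $AJ$. Suppose (1) holds with $W_t=J_tJ_t^T$, where $\|J_t-J\|\le\delta\le\mu/4$ and $\eta\|W_t\|\le1$. If $x\in R(K)$ and $y=Ax$, then for all $t$,*

$$\|z_t-x\|\le\frac{\|y\|}{\sigma}\left[e^{-\eta\mu^2t/8}+\frac{16\delta}{\mu}\left(1+\delta\sqrt{\eta t}\right)\right].\tag{11}$$

*Conversely, there is a problem with $\sigma=\mu=\|y\|=1$ and $\eta=1/2$ that has the following property. For every $0<\delta\le1/4$ and every $t\ge8\delta^{-2}$, some constant kernel satisfying the hypotheses gives $\|z_t-x\|\ge\delta^2\sqrt{\eta t}/8$.*

Appendix C contains the proof. With the other parameters fixed, the error reaches $O(\delta)$ after $O(\log(1/\delta))$ steps. It can return to order one after order $\delta^{-4}$ steps, and no sooner. So the fall and rise anticipated in [1] can occur, although Theorem 2(a) shows that near singularity alone does not force it.

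### E. Examples of Networks with Admissible Kernels

Consider $f(\theta)=\sum_lU_l\phi(\theta^{(l)})$ with its initial output subtracted. Here the $U_l$ are fixed convolution or upsampling matrices, and $\phi$ is a leaky ReLU with slopes $\alpha\in(0,1]$ and $1$. The derivatives and difference quotients of $\phi$ lie in $[\alpha,1]$, with either slope used at zero. Hence (1) holds with $W_t=\sum_lU_lD_{l,t}U_l^T$, where each $D_{l,t}$ is diagonal with entries in $[\alpha^2,1]$. These kernels are admissible with $\epsilon=(1-\alpha^2)/(1+\alpha^2)$, at any width and however far the weights travel.

For general smooth networks, admissibility can be checked near the initialization.

**Corollary 1.** *Let $f$ be $C^1$ with Jacobian $J(\theta)$ and $f(\theta_0)=0$. Let $W=J(\theta_0)J(\theta_0)^T$ be nonsingular, let $\eta\|B\|\le1$, and put $M=\sum_{j=1}^\ell m_j$ for the dyadic bands. Suppose*

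$$\|W^{-1/2}(J(\theta)-J(\theta_0))\|\le\zeta\le\frac1{9\sqrt\ell}\qquad\text{whenever }\|\theta-\theta_0\|\le3M.$$

*Then gradient descent stays in this ball and converges to a global minimizer, and $\|z^\infty-z^\star\|_W\le6\zeta M$.*

Appendix D contains the proof. If $y=Ax$, then $M\le\sqrt\ell\,\|x\|/\sqrt{\lambda_{\min}(W)}$. For an $L$-Lipschitz Jacobian it therefore suffices that $27L\ell\|x\|\le\lambda_{\min}(W)$. Up to constants, the condition in [7] for the squared loss has $\|y\|/\sigma_{\min}(A)$ in place of $\ell\|x\|$. That quantity can be as large as $\|x\|$ times the condition number of $A$.

## III. Discussion of Results

The usual way to control a perturbed trajectory is to sum its geometrically decaying residuals. This amounts to treating the spectrum as one band, and gives $D\le\tau\kappa\|z^\star\|_W$. In the nearly singular setting $\kappa$ can be of order $1/\delta$, which would cancel the factor $\delta$ in (8). Our proof instead runs the transposed recursion and bounds each band using only the slower ones.

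The results have three limitations:

- The lower bounds range over kernel sequences. We do not claim that a particular architecture follows the worst one.
- For $\epsilon\le1/\sqrt2$, the arguments on the two sides of (5) differ by a factor of at most $14$. The values can differ by much more when $\epsilon^2\ell$ is large.
- Adam and the self-guided objective of [1] are not covered.

## IV. Conclusions

We described all reconstructions that DIP can reach when its kernel moves within a constant factor of a reference kernel. They form an ellipsoid whose size is controlled by the distribution of the data across spectral scales, with an optimal bound that is free of conditioning. This gives a rigorous theory for nearly singular kernels. Determining how much of the ellipsoid standard architectures actually reach remains open.

## Appendix A: Proof of Theorem 1

*Step 1: Change of variables.* Put $H=\eta B$, $V=R(W)$ and $V_0=N(H)\cap V$, and let $P_0$ project onto $V_0$. Then $V=R(H)\oplus V_0$. The map $W^{1/2}$ is an isometry from $(V,\|\cdot\|)$ onto $(R(W),\|\cdot\|_W)$, and it sends $V_0$ onto $\mathcal N$. Compressing $E_t$ to $V$ leaves $W_t$ unchanged, so we work in $V$.

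Write $z_t=W^{1/2}(c^\star+e_t)$ with $e_t\in V$. Since $W^{1/2}A^Ty=Bc^\star$, equation (1) becomes

$$e_{t+1}=(I-H)e_t+w_t,\qquad\|w_t\|\le\epsilon\|He_t\|,\qquad e_0=-c^\star\in R(H),\tag{12}$$

where $w_t=-E_tHe_t$. Conversely, every sequence in $V$ satisfying (12) arises from symmetric admissible kernels: take $E_t$ to be a scaled reflection that maps $He_t$ to $-w_t$. The same geometric fact underlies [13].

*Step 2: Parts (a) and (b).* Let $g=He_t$, $v=e_t-e_{t+1}$ and $F_t=e_t^THe_t$. From $\|v-g\|\le\epsilon\|g\|$ we get $(1-\epsilon)\|g\|\le\|v\|\le(1+\epsilon)\|g\|$ and

$$2\langle g,v\rangle\ge\|v\|^2+(1-\epsilon^2)\|g\|^2\ge\frac2{1+\epsilon}\|v\|^2.$$

Therefore

$$F_t-F_{t+1}=2\langle g,v\rangle-v^THv\ge\Big(\frac2{1+\epsilon}-\|H\|\Big)(1-\epsilon)^2\|g\|^2.$$

Also $h_{\min}F_t\le\|g\|^2\le\|H\|F_t$, where $h_{\min}$ is the smallest nonzero eigenvalue of $H$. So $F_t$ and the increments decay geometrically, uniformly over admissible sequences. Hence $e_t$ converges uniformly to $e_\infty=\sum_tP_0w_t\in V_0$. This limit is a continuous function of $(E_t)$ on a compact product space, so the set of limits is compact.

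Let $C$ be any linear contraction of $V_0$. Replacing $w_t$ by $(I-P_0)w_t+CP_0w_t$ preserves $He_t$ and (12), and changes the limit to $Ce_\infty$. The set of limits is thus a closed ball in $V_0$ centered at zero. This proves (a).

For $\epsilon=0$ the limit is $z^\star$, which lies in $R(WA^T)$. Conversely, if $x=W^{1/2}c$ with $c\in R(W^{1/2}A^T)$, then $c^\star=c$ and $z^\star=x$.

Now let $\epsilon>0$. If $x\in R(W)$, then $Az^\star=y$, so $z^\star-x\in\mathcal N$. If also $\mathcal N=\{0\}$, every limit equals $x$. Conversely, suppose every limit equals $x\ne0$. Then $x=z^\star\in R(W)$ and $He_0\ne0$. If $V_0$ contained a unit vector $\nu$, the choice $w_0=\epsilon\|He_0\|\nu$ and $w_t=0$ for $t\ge1$ would give a different limit. This proves (b).

*Step 3: The transposed recursion.* In Steps 3–5 we assume $\|H\|\le1$ and $V_0\neq\{0\}$. Fix a unit vector $\nu\in V_0$, and consider sequences in $V$ with

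$$\xi_0=\nu,\qquad\xi_{k+1}=(I-H)\xi_k+Hu_k,\qquad\|u_k\|\le\epsilon\|\xi_k\|.\tag{13}$$

Given $E_0,\dots,E_{T-1}$, choose $u_k=-(E_{T-1-k})^\top\xi_k$. Transposing the product of the matrices $I-(I+E_t)H$ gives $\langle\nu,e_T\rangle=-\langle\xi_T,c^\star\rangle$.

Conversely, every finite sequence (13) arises in this way from admissible matrices. Continuing with $E_t=0$ for $t\ge T$ gives $\langle\nu,e_\infty\rangle=\langle\nu,e_T\rangle$. By (a), $D\nu$ is a possible value of $e_\infty$, and no value has larger norm. Hence

$$D=\sup|\langle\xi_T,c^\star\rangle|,\tag{14}$$

where the supremum is over all $T$ and all sequences (13). Note that $P_0\xi_k=\nu$ for every $k$.

*Step 4: Upper bounds.* Suppose that in each band the largest eigenvalue is at most $\Lambda$ times the smallest. Put $s=\sqrt\Lambda\,\tau$. We claim that

$$\|P_j\xi_k\|^2\le s^2(1+s^2)^{j-1}\qquad\text{for all }k\text{ and }1\le j\le n.\tag{15}$$

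We use induction on $j$. The claim for the earlier bands gives, for all $k$,

$$\sum_{i=0}^{j-1}\|P_i\xi_k\|^2\le S:=(1+s^2)^{j-1}.$$

Let $Q=P_j+\dots+P_n$, let $\underline h$ be the smallest eigenvalue in band $j$, and set $U_k=\langle Q\xi_k,H^\dagger Q\xi_k\rangle$. In an eigendirection with eigenvalue $h\in(0,1]$, convexity gives

$$\frac{((1-h)\xi+hu)^2-\xi^2}{h}\le u^2-\xi^2.$$

Sum this over an eigenbasis of $R(Q)$, and use $\|u_k\|^2\le\epsilon^2(S+\|Q\xi_k\|^2)$. We obtain

$$U_{k+1}-U_k\le\epsilon^2S-(1-\epsilon^2)\|Q\xi_k\|^2\le\epsilon^2S-(1-\epsilon^2)\underline h\,U_k.$$

Since $U_0=0$ and $0<(1-\epsilon^2)\underline h\le1$, induction on $k$ gives $U_k\le\tau^2S/\underline h$. Thus $\|P_j\xi_k\|^2\le\Lambda\underline h\,U_k\le s^2S$, which is (15).

By (14) and (15), $D\le\Psi(s)$. The choices $\Lambda=2$ and $\Lambda=1$ give the upper bounds in (c) and (d).

*Step 5: Lower bounds.* We may assume $\epsilon>0$. Choose unit vectors $b_j\in R(P_j)$ with $P_jc^\star=m_jb_j$. Run (13) in consecutive phases $j=1,\dots,n$ of lengths $T_j$, taking $u_k=\epsilon\|\xi_k\|b_j$ during phase $j$.

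Then $P_j\xi_k=\varphi_{j,k}(H)b_j$ for nonnegative scalars $\varphi_{j,k}(h)$, indexed by the eigenvalues $h$ in band $j$. Each scalar is zero before phase $j$. It follows $\varphi\mapsto(1-h)\varphi+h\epsilon\|\xi_k\|$ during that phase, and $\varphi\mapsto(1-h)\varphi$ afterwards. For a suitable $s$, we show by induction on $j$ that

$$\varphi_{j,k}(h)\ge s(1+s^2)^{(j-1)/2}\tag{16}$$

from the end of phase $j$ through the end of the last phase. By (14), this implies $D\ge\Psi(s)$. If (16) holds for the earlier bands, then throughout phase $j$,

$$\|\xi_k\|^2\ge S+\|P_j\xi_k\|^2,\qquad S=(1+s^2)^{j-1}.\tag{17}$$

For dyadic bands, suppose band $j$ lies in $(2^{-i_j-1},2^{-i_j}]$, and take $T_j=2^{i_j}$. By (17), phase $j$ ends with

$$\varphi\ge\epsilon\sqrt S\,\big(1-(1-h)^{T_j}\big)\ge\epsilon\sqrt S\,(1-e^{-1/2}).$$

The later phase lengths are distinct smaller powers of two, so they total at most $T_j-1$. If there are any later phases, they multiply $\varphi$ by at least $(1-1/T_j)^{T_j-1}\ge e^{-1}$. Since $(1-e^{-1/2})/e>1/7$, (16) holds with $s=\epsilon/7$. This completes (c).

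For a band with a single eigenvalue $h$, (17) shows that during phase $j$ each step sends $a=\varphi/\sqrt S$ to at least

$$G_h(a)=(1-h)a+h\epsilon\sqrt{1+a^2}.$$

The map $G_h$ is nondecreasing on $[0,\infty)$, exceeds the identity on $[0,\tau)$, and fixes $\tau$. Its iterates from zero therefore increase to $\tau$. Running only the first phase, for arbitrarily long, gives $D\ge\tau m_1$.

For sharpness, fix $0<s<s'<\tau$. Choose $h_j$ and $T_j$ in the order $j=d,\dots,1$, starting with $h_d=1$. For $j<d$, take $0<h_j<h_{j+1}$ so small that

$$(1-h_j)^{T_{j+1}+\dots+T_d}\ge s/s'.$$

Once $h_j$ is chosen, take $T_j$ so large that $T_j$ iterations of $G_{h_j}$ from zero reach $s'$. Then (16) holds. This spectrum and the prescribed $m_j$ are realized by

$$W=I,\quad\eta=1,\quad A=[\operatorname{diag}(\sqrt{h_j})\ \ 0]\in\mathbb R^{d\times(d+1)},\quad x=(m_1,\dots,m_d,m_0)^T,\tag{18}$$

with $y=Ax$ and any $m_0\ge0$. Letting $s\uparrow\tau$ completes (d).

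*Step 6: Part (e).* Write $x=W^{1/2}c$ with $c\in V$. Then $c^\star=(I-P_0)c$, so

$$z^\infty-x=W^{1/2}(e_\infty-P_0c)\in\mathcal N.$$

If $\mathcal N=\{0\}$, we are done. Otherwise, by (a), the largest possible value of $\|z^\infty-x\|_W$ is $\|P_0c\|+D$. The Cauchy–Schwarz inequality gives $\Psi(s)\le((1+s^2)^n-1)^{1/2}\|c^\star\|$. Since $1+\tau^2=(1-\epsilon^2)^{-1}$, parts (c) and (d) yield

$$\|P_0c\|+D\le\|P_0c\|+\sqrt{\Gamma^2-1}\,\|c^\star\|\le\Gamma\|c\|.$$

For optimality, take $m_0=1$ and $m_j=\tau(1+\tau^2)^{(j-1)/2}$ in (18). Then $\|x\|^2=(1+\tau^2)^d$, and $m_0+D$ approaches $(1+\tau^2)^d$. The ratio $(m_0+D)/\|x\|$ approaches $(1-\epsilon^2)^{-d/2}$. ∎

## Appendix B: Proof of Theorem 2

For a unit vector $a\in R(K)$, we have $\sigma\le\|Aa\|\le\|(I-P_{N(A)})a\|$. Hence $\|P_{N(A)}P_{R(K)}\|^2\le1-\sigma^2$, with equality when $AA^T=I$. Transposing gives

$$\|P_{N(K)}v\|\ge\sigma\|v\|\qquad(v\in N(A)).\tag{19}$$

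If $AA^T=I$ and $p<q$, equality holds for some $v\ne0$.

Next, $W\preceq K+\delta^2I$ implies $\|P_{N(K)}W^{1/2}\|\le\delta$. Combining this with (19) gives

$$\|v\|\le\frac\delta\sigma\|v\|_W\qquad(v\in\mathcal N).\tag{20}$$

Finally, $K\preceq W$ implies $R(K)\subseteq R(W)$. It also implies $\|x\|_W\le\|x\|_K$ for $x\in R(K)$, because $\|x\|_W^2=\sup_a(2a^Tx-a^TWa)$. Part (a) now follows from (7), (20) and $d\le p$.

For (b), the nonzero eigenvalues of $B$ are the eigenvalues of $AWA^T=AKA^T+\delta^2I$. They are all at least $\delta^2$, and $d\le1+\operatorname{rank}K$. For a fixed kernel sequence, the limit is linear in the data:

$$z^\infty(y)=z^\infty(A\bar z)+z^\infty(r).$$

By part (a), the first term is within $\Gamma\delta\|\bar z\|_K/\sigma$ of $\bar z$.

The residual $r$ is orthogonal to $R(AK^{1/2})$, so $KA^Tr=0$ and $AWA^Tr=\delta^2r$. For the data $r$ we therefore have

$$c^\star=\delta^{-2}W^{1/2}A^Tr,\qquad Bc^\star=\delta^2c^\star,\qquad\|c^\star\|=\|r\|/\delta,\qquad z^\star=A^Tr.$$

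Only $m_1$ can be nonzero, so the two bounds in (6) coincide and $D=\tau\|r\|/\delta$. As the kernel sequence varies, $z^\infty(r)$ ranges over exactly $A^Tr+\mathcal E_\delta$, where

$$\mathcal E_\delta=\{v\in N(A):\delta\|v\|_W\le\tau\|r\|\}.$$

Together with (20), this proves (9). It also shows that the set of limits is within Hausdorff distance $\Gamma\delta\|\bar z\|_K/\sigma$ of $\hat z+\mathcal E_\delta$.

As $\delta\to0$, the factor $\Gamma$ stays bounded and $\delta^2W^{-1}\to P_{N(K)}$. By (19), the limiting quadratic form is positive definite on $N(A)$. Hence $\hat z+\mathcal E_\delta$ converges to (10). The equality case of (19) gives the longest semi-axis. ∎

## Appendix C: Proof of Theorem 3

We separate the dominant range of the Jacobian from its complement, as in [14]. We then use the square-root-in-time estimate of path length, which also appears in [15].

Put $\rho_t=y-Az_t$, $g_t=J_t^TA^T\rho_t$ and $L_t=\eta\sum_{k<t}\|g_k\|$. Since $z_{t+1}=z_t+\eta J_tg_t$ and $\eta\|AJ_t\|^2\le1$,

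$$\|\rho_{t+1}\|^2\le\|\rho_t\|^2-\eta\|g_t\|^2.\tag{21}$$

Because $P_{N(K)}J=0$, we have $\|P_{N(K)}z_t\|\le\delta L_t$. Let $\Pi$ project onto $R(AJ)$. The identity $\rho_t=A(x-P_{R(K)}z_t)-AP_{N(K)}z_t$ and the bound $\sigma\le1$ give

$$\|(I-\Pi)\rho_t\|\le\delta L_t,\qquad\sigma\|z_t-x\|\le\|\rho_t\|+2\delta L_t.\tag{22}$$

Let $T\le\infty$ be the first time at which $\|\Pi\rho_t\|<\frac34\|\rho_t\|$. For $t<T$,

$$\|g_t\|\ge\mu\|\Pi\rho_t\|-\delta\|\rho_t\|\ge\tfrac\mu2\|\rho_t\|.$$

At these times, (21) gives both $\|\rho_{t+1}\|^2\le(1-\eta\mu^2/4)\|\rho_t\|^2$ and $\|\rho_t\|-\|\rho_{t+1}\|\ge\eta\mu\|g_t\|/4$. So for finite $t\le T$,

$$\|\rho_t\|\le e^{-\eta\mu^2t/8}\|y\|,\qquad L_t\le4\|y\|/\mu.$$

If $T$ is finite, its definition and (22) give $\|\rho_T\|\le2\|(I-\Pi)\rho_T\|\le8\delta\|y\|/\mu$. For $t\ge T$, (21) and the Cauchy–Schwarz inequality give

$$\|\rho_t\|\le\|\rho_T\|,\qquad L_t\le L_T+\sqrt{\eta t}\,\|\rho_T\|.$$

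Substituting these bounds into (22) proves (11).

For the converse, take $A=[I_2\ \ 0]$, $x=(1,0,0)^T$ and $J=[x\ \ 0]\in\mathbb R^{3\times2}$. Set $\beta=\delta/2$ and $s=(\eta t)^{-1/2}\le\beta$. At every step, use the factor

$$J'=\begin{pmatrix}1&-\beta s\\ \beta&s\\0&\beta\end{pmatrix}.$$

Then $\|J'-J\|\le2\beta=\delta$ and $\eta\|J'\|^2\le1$. The columns of $AJ'$ are orthogonal, so their coefficients evolve independently. The third coordinate of $z_t$ has magnitude

$$\frac{\beta^2}{s(1+\beta^2)}\Big[1-\big(1-\eta s^2(1+\beta^2)\big)^t\Big]\ge\frac{1-e^{-1}}{1+\beta^2}\,\beta^2\sqrt{\eta t}\ge\frac{\delta^2\sqrt{\eta t}}8.$$

The third coordinate of $x$ is zero, which completes the proof. ∎

## Appendix D: Proof of Corollary 1

We first show that every solution of (12) with $\epsilon\le1/(4\sqrt\ell)$ satisfies

$$\sum_t\|He_t\|\le\tfrac52M.\tag{23}$$

Append a coordinate on which $H$ vanishes. Start it at zero, and increase it by $\|He_t\|/(4\sqrt\ell)$ at step $t$. The enlarged sequence satisfies (12) with $\epsilon^2$ replaced by $1/(8\ell)$. Steps 2–4 of Appendix A apply to it with $s^2=2/(8\ell-1)\le2/(7\ell)$. Bounding the limit of the new coordinate gives

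$$\frac1{4\sqrt\ell}\sum_t\|He_t\|\le\Psi_{\rm dy}(s)\le\sqrt{\frac2{7\ell}}\;e^{1/7}M.$$

Since $4\sqrt{2/7}\,e^{1/7}<5/2$, this proves (23).

Suppose $\theta_0,\dots,\theta_t$ lie in the ball. The matrix $W^{-1/2}J(\theta_0)$ has orthonormal rows, and the ball is convex. So for $k<t$, the kernel $\bar J_kJ_k^T$ satisfies (2) with

$$\epsilon=2\zeta+\zeta^2\le\tfrac{19}9\zeta\le\frac1{4\sqrt\ell}.$$

Extend this finite kernel sequence by the constant kernel $W$. Then (23) bounds $\sum_{k\le t}\|He_k\|$. Since $\theta_{k+1}-\theta_k=-(W^{-1/2}J_k)^THe_k$,

$$\sum_{k\le t}\|\theta_{k+1}-\theta_k\|\le(1+\zeta)\tfrac52M\le3M.$$

Thus $\theta_{t+1}$ also lies in the ball. By induction, the entire kernel sequence is admissible and the parameter path has finite length, so it converges.

Because $W$ is nonsingular, $Az^\infty=Az^\star=P_{R(A)}y$. The limit is therefore a global minimizer. Finally,

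$$\|z^\infty-z^\star\|_W=\Big\|\sum_tP_0w_t\Big\|\le\tfrac{19}9\zeta\cdot\tfrac52M\le6\zeta M.\qquad∎$$
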